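# Sharp Last-Iterate Rates for the Dissipative Proximal Method with Admissible Inertia and Arbitrary Bounded Steps

Claude

*Autonomous unpublished manuscript*

We study the dissipative proximal method of Maingé and Moudafi for maximal monotone operators in a real Hilbert space, outside the degenerate case where it is a perturbed proximal point algorithm. We determine the critical value $\theta^*$ of its inertial parameters $\theta_n$ and consider an explicit class of admissible sequences in $[0,\theta^*]$. This class contains all nondecreasing sequences with limit below $\theta^*$ and, for the classical inertial method, all sequences in $[0,1/3]$. For admissible $(\theta_n)$ and arbitrary steps $\lambda_n\in(0,1]$, the worst-case residual of the $N$-th iterate has exact order $\Lambda_N^{-1/2}$, where

$$\Lambda_N=1+\sum_{n<N}\Big(\big(1-\tfrac{\theta_n}{\theta^*}\big)\lambda_n^2+(\lambda_{n+1}-\lambda_n)^2\Big)+\Big(\sum_{n<N}\lambda_n^4\Big)^{1/2}.$$

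For admissible $(\theta_n)$ and arbitrary positive steps, the method converges weakly to a solution of every solvable problem if and only if $\Lambda_N\to\infty$.

*Keywords:* Monotone operators; inertial proximal methods; variable step sizes; last-iterate rates

*2020 Mathematics Subject Classification:* Primary 47H05, 65K10; Secondary 47J25, 90C25

## 1. Introduction and preliminaries

Let $(\mathcal H,\langle\cdot,\cdot\rangle)$ be a real Hilbert space with norm $|\cdot|$, and let $A:\mathcal H\to2^{\mathcal H}$ be maximal monotone. For $\lambda>0$ we write $J^A_\lambda=(I+\lambda A)^{-1}$. Both $J_\lambda^A$ and $I-J^A_\lambda$ are nonexpansive, and the residual $|x-J_1^Ax|$ vanishes exactly at the solutions of

$$(\mathcal P)\qquad 0\in A(x).$$

Alvarez, Attouch, Bolte and Redont [2] showed that the heavy ball equation with Hessian driven damping can be written as the first order system

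$$\dot x+\beta\nabla\phi(x)+ax+by=0,\qquad \dot y+ax+by=0.$$

From this system Maingé and Moudafi [12] derived the Dissipative Proximal Method (DPM) for $(\mathcal P)$. Its data are $\gamma\in(0,2)$, $\mu\in[0,1]$, $\alpha\in\mathbb R$, steps $\lambda_n>0$ and inertial parameters $\theta_n\ge0$:

$$\left[\begin{array}{l}(x_0,y_0)\in\mathcal H\times\mathcal H,\\ x_{n+1}=J^A_{\lambda_n}\big(x_n-\theta_n(\alpha x_n+\gamma y_n)\big),\\ y_{n+1}=(1-\gamma)y_n-\alpha(\mu x_{n+1}+(1-\mu)x_n).\end{array}\right.\tag{1}$$

Their main result [12, Theorem 2.4] assumes that $A^{-1}(0)\neq\emptyset$, that $\liminf\lambda_n>0$, and that $(\theta_n)$ is nondecreasing in $(0,\theta)$ for a sufficiently small constant $\theta$. It asserts that $x_{n+1}-x_n$, $y_{n+1}-y_n$ and $\operatorname{dist}(0,A(x_n))$ tend to zero, and that $(x_n)$ converges weakly to a solution.

Much more is known for the proximal point algorithm [14], which is the case $\theta_n=0$. Brézis and Lions [5] proved weak convergence under the optimal condition $\sum\lambda_n^2=\infty$, together with a residual bound of order $(\sum_{n<N}\lambda_n^2)^{-1/2}$ for the last iterate. Gu and Yang [9] found the best constant for constant steps. The argument of [5] relies on the fact that $|x_{n+1}-x_n|/\lambda_n$ is nonincreasing, and inertia destroys this property.

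The choice $(\alpha,\gamma,\mu)=(-1,1,0)$ gives the inertial proximal method, whose convergence for nondecreasing $\theta_n\le\theta<1/3$ is due to Alvarez and Attouch [1]. Attouch and Cabot [3] treated relaxed versions with more general coefficients. For this method and related ones, bounds of order $N^{-1/2}$ on the best of the first $N$ residuals were obtained in [7, 10]. Faster rates are available for accelerated schemes, which are not of the form (1); see Kim [11]. We know of no counterpart of the Brézis–Lions estimate for (1), even for the inertial proximal method.

The purpose of this paper is to prove such an estimate and a matching lower bound. Set $\kappa=\alpha(\gamma\mu-1)$. The last line of (1) gives

$$\alpha x_{n+1}+\gamma y_{n+1}=(1-\gamma)(\alpha x_n+\gamma y_n)-\kappa(x_{n+1}-x_n).\tag{2}$$

If $\kappa=0$ and $(\theta_n)$ is bounded, (1) is therefore the proximal point algorithm with summable errors, for which see [5, 14]. **We assume throughout that $\kappa\neq0$**, and we define

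$$\theta^*=\frac{\gamma^2}{\kappa(2+\gamma)}\ \text{ if }\kappa>0,\qquad \theta^*=\frac{2-\gamma}{|\kappa|}\ \text{ if }\kappa<0.$$

We call $(\theta_n)$ *admissible* if $0\le\theta_n\le\theta^*$ for all $n$, with $\sup\theta_n<\theta^*$ when $\kappa<0$, and if at least one of the following holds:

- (H1) $(\theta_n)$ converges;
- (H2) $\kappa>0$ and $\gamma<4/3$;
- (H3) $\kappa<0$, $\gamma\le1$ and $|\kappa|\sup\theta_n<1$;
- (H4) $|\kappa|\sup\theta_n<\bar\gamma^2/(2+\bar\gamma)$, where $\bar\gamma=\min(\gamma,2-\gamma)$.

With $\delta_n=1-\theta_n/\theta^*\in[0,1]$, let

$$S_N=\sum_{n<N}\big(\delta_n\lambda_n^2+(\lambda_{n+1}-\lambda_n)^2\big),\qquad T_N=\sum_{n<N}\lambda_n^4,\qquad \Lambda_N=1+S_N+\sqrt{T_N}.$$

For admissible $(\theta_n)$ and any steps in $(0,1]$, we prove that the worst-case residual of $x_N$ lies between two multiples of $\Lambda_N^{-1/2}$, with constants independent of the steps (Theorem 2.7). For admissible $(\theta_n)$ and any positive steps, we deduce that weak convergence on all solvable problems is equivalent to

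$$\sum_{n\ge0}\big(\delta_n\lambda_n^2+(\lambda_{n+1}-\lambda_n)^2+\lambda_n^4\big)=\infty\tag{3}$$

(Theorem 2.9). In particular, the theorem of [12] holds with $\theta=\theta^*$ if $\kappa>0$ and with any $\theta<\theta^*$ if $\kappa<0$. It fails for every $\theta>\theta^*$ (Proposition 2.10).

The number $\theta^*$ is implicit in [12]. The coefficient $k_n$ in that proof is positive exactly when $1/\theta_n>1/\theta^*+(|\kappa|-1)^2/(\gamma^2(2-\gamma))$, so the argument reaches every $\theta<\theta^*$ once the scheme is rescaled to $|\kappa|=1$.

The main new ingredient is that, for admissible inertia and bounded steps, the residual together with the inertial term is eventually nonincreasing up to a constant factor. To see this, we subtract from $(x_n)$ an average of its past, computed by the scheme itself, and apply the energy identity to the difference.

Several tools are borrowed. Our energy is in the spirit of [12] and of Dahlquist's $G$-stability [8]; the inertial method with $\theta_n=1/3$ and constant steps is the BDF2 scheme. The weights $\tau_n$ below extend those of [3]. Combining the monotonicity inequalities between all pairs of iterates is the idea behind Zames–Falb multipliers [15], and identity (16) is the one behind the transportation formula of [6].

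## 2. Asymptotic Convergence

Unless otherwise stated, $(\theta_n)$ is admissible. Put

$$r=1-\gamma,\quad \beta_n=\kappa\theta_n,\quad s_n=r+\beta_n,\quad \beta^*=\kappa\theta^*,\quad s^*=r+\beta^*.$$

Then $s_n=s^*-\beta^*\delta_n$. We have $s^*=(1+r)/(3-r)\in(0,1)$ if $\kappa>0$, and $s^*=-1$ if $\kappa<0$. We may thus fix $\sigma\in(0,1)$ with $|s_n|\le\sigma$ for all $n$. We write $s_{nk}=\prod_{k\le i<n}s_i$ and $\Delta f_n=f_{n+1}-f_n$.

The letters $c,C$ denote positive constants which may change from line to line. They depend only on $\gamma$ and $(\beta_n)$, and only on $\gamma$ under (H2). The same applies to the constants in $O(\cdot)$.

A pair of sequences $(x,w)$ is called a *trajectory with input* $(g_n)_{n\ge1}$ if

$$x_{n+1}=x_n+\beta_nw_n-g_{n+1},\qquad w_{n+1}=s_nw_n-g_{n+1}.\tag{4}$$

Trajectories form a vector space, and each one satisfies

$$\Delta x_n=w_{n+1}-rw_n=\gamma w_n+\Delta w_n.\tag{5}$$

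By (2), the substitution $w_n=-(\alpha x_n+\gamma y_n)/\kappa$ identifies the orbits of (1) with the trajectories such that $g_n\in\lambda_{n-1}A(x_n)$ for all $n\ge1$.

We begin with three elementary estimates. For a sequence $f=(f_n)_{n\geq0}$ let

$$\|f\|^2=\sum_{n\ge0}\big(|\Delta f_n|^2+\delta_n|f_n|^2\big).$$

**Lemma 2.1.** *Let $(x,w)$ be a trajectory with input $g$, and let $g_+=(g_{n+1})_{n\ge0}$.*

(i) *For any sequence $f$, $\sum_{n,k}\sigma^{|n-k|}\delta_k|f_n|^2\le C\|f\|^2$.*

(ii) *$\|g_+\|\le C\|w\|$. If $w_0=0$, then $\|w\|\le C(\|g_+\|+|g_1|)$.*

(iii) *If $\|w\|\le L$ and $|x_n|+|w_n|\le L$ for all $n$, then $\sum|w_n|^4\le CL^4$.*

*Proof.* (i) Use $|f_n|^2\le2|f_k|^2+2|n-k|\sum_i|\Delta f_i|^2$, where $\min(n,k)\le i<\max(n,k)$, and the convergence of $\sum_dd^2\sigma^d$.

(ii) We have $g_{n+1}=s^*w_n-w_{n+1}-\beta^*\delta_nw_n$. Here $\|(w_{n+1})\|\le C\|w\|$ by (i), and $\|(\delta_nw_n)\|^2\le5\sum\delta_n|w_n|^2$. This gives the first inequality.

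If $w_0=0$, then $|w_n|^2\le C\sum_{k<n}\sigma^{n-k}|g_{k+1}|^2$. So (i) gives $\sum(\delta_n+\delta_{n+1})|w_n|^2\le C\|g_+\|^2$. Moreover $\Delta w_0=-g_1$ and

$$|\Delta w_{n+1}|\le\sigma|\Delta w_n|+C(\delta_n+\delta_{n+1})|w_n|+|\Delta g_{n+1}|.$$

Young's convolution inequality now bounds $\sum|\Delta w_n|^2$ as required.

(iii) This is a discrete Gagliardo–Nirenberg inequality. Let $X=\sum_{n\le N}|w_n|^4$. By (5) and summation by parts,

$$\gamma X=\sum_{n\le N}\big\langle|w_n|^2w_n,\Delta(x-w)_n\big\rangle\le2L^4+3L\sum_{n<N}(|w_n|^2+|w_{n+1}|^2)|\Delta w_n|\le2L^4+6L^2\sqrt X.$$

Hence $X\le CL^4$. □

To construct the energy, let $t_n=\sum_{k\ge n}s_{kn}\beta_k$ and $\tau_n=1+t_n$. The sequence $(t_n)$ is bounded, and

$$t_n=\beta_n+s_nt_{n+1},\qquad r+t_n=s_n\tau_{n+1}.\tag{6}$$

**Lemma 2.2.** *There are an index $n_0$, equal to $0$ under (H2), (H3) or (H4), and numbers $h_n$ with the following properties. For $n\ge n_0$ we have $\tau_n\ge c$ and $c\le h_n-t_n^2\le C$. For every trajectory, the energy $E_n=|x_n+t_nw_n|^2+(h_n-t_n^2)|w_n|^2$ satisfies*

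$$E_{n+1}-E_n+D_n+2\tau_{n+1}\langle g_{n+1},x_{n+1}\rangle=0\qquad(n\ge n_0),\tag{7}$$

*where*

$$D_n\ge c\big(|\Delta w_n|^2+\delta_n|w_n|^2\big),\qquad\sum_{n\ge n_0}D_n\le C\|w\|^2.\tag{8}$$

*In addition, one of the following holds:*

(a) *$\delta_n\ge c$ for all $n\ge n_0$;*

(b) *$t_ns_{nk}\le\tau_k/3$ for all $n>k\ge n_0$.*

*Proof.* Let $z_n=x_n+t_nw_n$. By (4)–(6),

$$\Delta z_n=-\tau_{n+1}g_{n+1},\qquad z_n-x_{n+1}=(r+t_n)w_n-w_{n+1}.$$

Insert these relations in

$$|z_{n+1}|^2-|z_n|^2=2\langle\Delta z_n,x_{n+1}\rangle+|z_{n+1}-x_{n+1}|^2-|z_n-x_{n+1}|^2.$$

For any choice of $(h_n)$, this gives (7) with

$$D_n=|w_{n+1}-(r+t_n)w_n|^2+(h_n-t_n^2)|w_n|^2-h_{n+1}|w_{n+1}|^2.$$

When $h_{n+1}<1$, completing the square yields

$$D_n=(1-h_{n+1})\Big|w_{n+1}-\frac{r+t_n}{1-h_{n+1}}w_n\Big|^2+F_n|w_n|^2,\qquad F_n=h_n-t_n^2-\frac{h_{n+1}(r+t_n)^2}{1-h_{n+1}}.\tag{9}$$

By (6), any nonempty closed interval preserved by all the contractions $t\mapsto rt+\beta_n(1+t)$ contains every $t_n$. We distinguish three cases.

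*Case 1: (H2), or (H1) with $\lim\theta_n=\theta^*$.* Here $\kappa>0$. The number $t^*=\gamma/2$ satisfies $t^*=\beta^*+s^*t^*$ and $r+t^*=1-t^*$. Under (H1), $t_n\to t^*$.

Under (H2), put $r^-=\max(-r,0)<1/3$. For $t\in[-r^-t^*,t^*]$,

$$-r^-t^*\le rt\le rt+\beta_n(1+t)\le\beta^*+s^*t\le t^*,$$

so this interval contains every $t_n$.

In both situations we obtain $\tau_n\ge c$, $t_n\geq -t^*$ and $t_n+t^*(1+2r)\ge c$ for $n\ge n_0$. Iterating each of the identities

$$t^*-t_n=\beta^*\delta_n\tau_{n+1}+s^*(t^*-t_{n+1})=\beta^*\delta_n(1+t^*)+s_n(t^*-t_{n+1}),$$

we find

$$c\delta_n\le t^*-t_n\le C\sum_{k\ge n}\sigma^{k-n}\delta_k\qquad(n\ge n_0).\tag{10}$$

Take $h_n=t^*$, so that $h_n-t_n^2\ge t^*(1-t^*)$. Then (9) reads

$$D_n=(1-t^*)\Big|\Delta w_n+\frac{t^*-t_n}{1-t^*}w_n\Big|^2+\frac{(t^*-t_n)(t_n+t^*(1+2r))}{1-t^*}|w_n|^2.$$

This lies between two positive multiples of $|\Delta w_n|^2+(t^*-t_n)|w_n|^2$. Hence (8) follows from (10) and Lemma 2.1(i).

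Let us check (b). Under (H1) with $n_0$ large, or under (H2) with $r\ge0$, we have $0\le s_n\le s^*$ and $0\le t_n\le t^*$ for $n\ge n_0$. Thus $\tau_k\geq1$ and

$$t_ns_{nk}\le t^*s^*=\frac{1-r^2}{2(3-r)}\le\frac14.$$

Under (H2) with $r<0$, we have $|s_n|\le1/3$, $|t_n|\le2/3$ and $\tau_k\ge7/9$. In both cases (b) holds.

*Case 2: (H4), or (H1) with $\lim\theta_n<\theta^*$.* Property (a) is clear. Under (H1), $t_n$ tends to $t=\beta/(\gamma-\beta)$, where $\beta=\lim\beta_n$. This limit lies in $(-(1+r)/2,(1-r)/2)$, so $|t|+|r+t|<1$. Under (H4), with $\bar\beta=\sup|\beta_n|$,

$$\sup|t_n|\le\frac{\bar\beta}{\bar\gamma-\bar\beta}<\frac{1-|r|}2.$$

In both situations there is $h\in(0,1)$ such that $|t_n|\le h-c$ and $|r+t_n|\le1-h$ for $n\ge n_0$. With $h_n=h$ we get $F_n\ge h^2-t_n^2\ge c$. So $D_n$ lies between two positive multiples of $|w_n|^2+|w_{n+1}|^2$, which gives (8).

*Case 3: (H3).* Again (a) is clear. The interval $[-\max(r,\sup|\beta_n|),0]$ is preserved by the contractions above. Hence $t_n\le0$, $\tau_n\ge c$ and $|t_n|=|t_{n+1}|r+\tau_{n+1}|\beta_n|$. For $h_n=|t_n|$, formula (9) becomes $D_n=\tau_{n+1}|g_{n+1}|^2+F_n|w_n|^2$, with

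$$F_n=|t_{n+1}|\,r(1-r)+\tau_{n+1}|\beta_n|(1-|\beta_n|)\ge0.$$

Now take $h_n=|t_n|+c_0$ instead. This adds to $D_n$ the term

$$c_0(|w_n|^2-|w_{n+1}|^2)\ge c_0\Big((1-\sigma)|w_n|^2-\frac{|g_{n+1}|^2}{1-\sigma}\Big).$$

For small $c_0>0$, $D_n$ again lies between two positive multiples of $|w_n|^2+|w_{n+1}|^2$. □

Note that $E_n$ is comparable to $|x_n|^2+|w_n|^2$ for $n\geq n_0$. From now on, $(x,w)$ is an orbit of (1), with input $g$.

**Lemma 2.3.** *Let $q\in A^{-1}(0)$ and $d_0=|x_0-q|+|w_0|$. For arbitrary positive steps,*

$$\sup_n(|x_n-q|+|w_n|)+\|w\|\le Cd_0,\qquad\sum|w_n|^4\le Cd_0^4.$$

*Moreover, $\sum\langle g_n,x_n-q\rangle<\infty$ and $\lim|x_n-q|$ exists.*

*Proof.* We have $|x_{n+1}-q|\le|x_n-q|+|\beta_n||w_n|$. Together with (5), this bounds $|x_n-q|+|w_n|$ by $Cd_0$ for $n\le n_0$.

For $n\geq n_0$, apply Lemma 2.2 to the trajectory $(x-q,w)$. Since $\langle g_n,x_n-q\rangle\ge0$ by monotonicity, $E_n$ is nonincreasing. Summing (7) gives the first estimate and the convergence of the series. Lemma 2.1(iii) gives the second estimate. Thus $w_n\to0$, and $|x_n-q|^2$ has the same limit as $E_n$. □

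In the next three lemmas we observe the orbit from an index $n_1\ge n_0$, and we assume that $\lambda_n\le1$ for $n\ge n_1$. We shift the indices so that $n_1=0$. The preceding lemmas hold for the shifted sequences with the same constants, so no constant will depend on $n_1$.

Let $\varepsilon\in(0,1)$ be small and put $\ell_n=\varepsilon\lambda_{n-1}$ for $n\ge1$. Until the end of the proof of Lemma 2.5, all constants are independent of $\varepsilon$.

The *average* of a sequence $(f_n)_{n\ge0}$ is the unique trajectory $(p,u)$ with $p_0=f_0$, $u_0=0$ and input $\ell_n(p_n-f_n)$. By linearity, $p_n=\sum_{k=0}^nM_{nk}f_k$ for some real numbers $M_{nk}$. Taking $f$ constant shows that $\sum_kM_{nk}=1$.

**Lemma 2.4.** *For $\varepsilon$ small enough there are numbers $\eta_n=t_n+O(\varepsilon)$, $n\geq0$, and $\nu_n=\ell_n\tau_n(1+O(\varepsilon))\in(0,1)$, $n\ge1$, with the following properties. Put*

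$$\nu_0=1,\qquad\Pi_{nk}=\prod_{k<i\le n}(1-\nu_i),\qquad\pi_{nk}=\nu_k\Pi_{nk},$$

*so that $\pi_{nk}>0$ and $\sum_{k\le n}\pi_{nk}=1$.*

(i) *If $(p,u)$ is the average of $f$, then $p_n+\eta_nu_n=\sum_{k\le n}\pi_{nk}f_k$.*

(ii) *If a trajectory $(p,u)$ has input $\ell_np_n$, then $|p_n|+|u_n|\le C\Pi_{n0}(|p_0|+|u_0|)$.*

(iii) *$M_{nk}=\pi_{nk}(1-\chi_{nk}+O(\varepsilon))$, where $\chi_{n0}=0$ and $\chi_{nk}=t_ns_{nk}/\tau_k$ for $k\ge1$.*

*Proof.* Consider the equations

$$\eta_n=s_n\frac{1+\eta_{n+1}}{1-\ell_{n+1}\eta_{n+1}}-r\qquad(n\ge0).\tag{11}$$

On the unit ball of $\ell^\infty$ centered at $(t_n)$, the right side defines a map with Lipschitz constant $\sigma+O(\varepsilon)$. By (6), it moves the center by $O(\varepsilon)$. For small $\varepsilon$ it therefore has a fixed point $\eta_n=t_n+O(\varepsilon)$.

Set $\nu_n=\ell_n(1+\eta_n)/(1+\ell_n)$. Then

$$\eta_n+1-\nu_n=\frac{\nu_n}{\ell_n},\qquad(1-\nu_n)(r+\eta_{n-1})=s_{n-1}\frac{\nu_n}{\ell_n}.$$

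Let $(p,u)$ be any trajectory with input $\ell_n(p_n-f_n)$, and let $P_n=p_n+\eta_nu_n$. By (5), $P_{n-1}=p_n-u_n+(r+\eta_{n-1})u_{n-1}$. Consequently

$$P_n-(1-\nu_n)P_{n-1}=\nu_np_n+\frac{\nu_n}{\ell_n}(u_n-s_{n-1}u_{n-1})=\nu_nf_n,$$

which proves (i).

Suppose now that $f_n=0$ for $n>k$, and put $L=|p_k|+|u_k|$. For $n>k$ we have $P_n=\Pi_{nk}P_k$ and $(1-\ell_n\eta_n)u_n=s_{n-1}u_{n-1}-\ell_nP_n$. Thus $\tilde u_n=u_n/\Pi_{nk}$ satisfies

$$\tilde u_n=(s_{n-1}+O(\varepsilon))\tilde u_{n-1}+O(\varepsilon)P_k.$$

Since $\sigma<1$, this gives first $|\tilde u_n|\le CL$ and then $|\tilde u_n-s_{nk}u_k|\le C\varepsilon L$. As $p_n=P_n-\eta_nu_n$, we obtain

$$\big|p_n/\Pi_{nk}-p_k-(t_k-t_ns_{nk})u_k\big|\le C\varepsilon L\qquad(n\geq k).\tag{12}$$

The case $k=0$ proves (ii). For (iii), apply (12) to the average of the scalar sequence equal to $1$ at $k$ and to $0$ elsewhere. It has $p_k=u_k=\ell_k/(1+\ell_k)$ if $k\ge1$, and $(p_0,u_0)=(1,0)$ if $k=0$. □

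We have $\Pi_{nj}-\Pi_{n+1,j}=\nu_{n+1}\Pi_{nj}$ for $n\geq j$, and $\Pi_{n-1,j}^2-\Pi_{nj}^2\ge2\nu_n\Pi_{nj}^2$ for $n>j$. Telescoping gives

$$\sum_{n\ge\max(j,1)}(\ell_n+\ell_{n+1})\Pi_{nj}\le C,\qquad\sum_{n>j}\nu_n\Pi_{nj}^2\le\frac12.\tag{13}$$

Let $B=A/\varepsilon$. We define points $(\xi_n,a_n)$ of the graph of $B$ by

$$\xi_0=J_1^Bx_0,\quad a_0=x_0-\xi_0,\qquad\xi_n=x_n,\quad a_n=g_n/\ell_n\quad(n\ge1),$$

and we set

$$m_{jk}=\langle a_j-a_k,\xi_j-\xi_k\rangle\ge0,\qquad G_N=\sum_{0\le k<j\le N}\nu_j\pi_{jk}m_{jk},\qquad W_n=|x_n-J^B_1x_n|+|w_n|.$$

Let $(p,u)$ be the average of $(\xi_n)$, and let $(e,v)=(x-p,w-u)$. The input of $(p,u)$ is $-\ell_ne_n$, and that of $(e,v)$ is $\tilde g_n=\ell_n(a_n+e_n)$. Also $(e_0,v_0)=(a_0,w_0)$.

Finally, let $(b,b')$ be the average of $(a_n)$. The trajectory $(o,o')=(e+b,v+b')$ starts at $(2a_0,w_0)$ and has input $\ell_no_n$. By Lemma 2.4(ii),

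$$|o_n|+|o'_n|\le C\Pi_{n0}W_0.\tag{14}$$

The next lemma is the central step. Its right side involves the initial residual rather than the distance to a solution.

**Lemma 2.5.** *For $\varepsilon$ small enough,*

$$\sup_n(|e_n|^2+|v_n|^2)+\|v\|^2+G_\infty+\sum_{n\ge1}|\langle\tilde g_n,e_n\rangle|\le CW_0^2.\tag{15}$$

*Proof.* For real numbers $\rho_0,\dots,\rho_n$ with sum $1$ and any $a,\xi\in\mathcal H$, expansion gives

$$\Big\langle a-\sum_k\rho_ka_k,\ \xi-\sum_k\rho_k\xi_k\Big\rangle=\sum_k\rho_k\langle a-a_k,\xi-\xi_k\rangle-\sum_{k<j}\rho_j\rho_km_{jk}.\tag{16}$$

For $n\geq1$ let $K_n=\langle a_n-b_n,\xi_n-p_n\rangle$. Then $\langle\tilde g_n,e_n\rangle=\ell_nK_n+\ell_n\langle o_n,e_n\rangle$, and by (16),

$$K_n=\sum_{k<n}M_{nk}m_{nk}-\sum_{k<j\le n}M_{nj}M_{nk}m_{jk}.$$

Fix $k<j\le N$ and collect the coefficient of $m_{jk}$ in $\sum_{n=1}^N\tau_n\ell_nK_n$. The first sum contributes

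$$\tau_j\ell_jM_{jk}=\nu_j\pi_{jk}(1-\chi_{jk}+O(\varepsilon)).$$

For the second sum, we use $|\chi_{nk}|\le C\sigma^{n-k}$, the identity $\pi_{nj}\pi_{nk}=\nu_j\pi_{jk}\Pi_{nj}^2$, and $\nu_n\le C\varepsilon$ for $n\geq1$. By (13),

$$\sum_{n=j}^N\tau_n\ell_n|M_{nj}M_{nk}|\le\nu_j\pi_{jk}\sum_{n\ge j}\nu_n\Pi_{nj}^2(1+C\varepsilon+C\sigma^{n-j})\le\nu_j\pi_{jk}\Big(\frac12+C\varepsilon\Big).$$

It follows that

$$\sum_{n=1}^N\tau_n\ell_nK_n\ge\sum_{k<j\le N}\Big(\frac12-\chi_{jk}-C\varepsilon\Big)\nu_j\pi_{jk}m_{jk},\qquad\sum_{n=1}^N\ell_n|K_n|\le CG_N.$$

Put $Z_N=\max_{n\le N}(|e_n|+|v_n|)$, so that $Z_N\ge W_0$. By (13) and (14), $\sum_{n=1}^N\ell_n|o_n||e_n|\le CW_0Z_N$. Hence

$$\sum_{n=1}^N|\langle\tilde g_n,e_n\rangle|\le C(G_N+W_0Z_N).\tag{17}$$

Let $E_n$ and $D_n$ now refer to the trajectory $(e,v)$. Summing (7), we get

$$E_N+\sum_{n<N}D_n+\sum_{k<j\le N}(1-2\chi_{jk}-C\varepsilon)\nu_j\pi_{jk}m_{jk}\le CW_0Z_N.\tag{18}$$

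We claim that, for small $\varepsilon$,

$$E_N+\sum_{n<N}D_n+G_N\le CW_0Z_N.\tag{19}$$

In case (b) of Lemma 2.2 this is immediate from (18), because $\chi_{jk}\le1/3$.

In case (a) we have $E_N+\sum_{n<N}D_n\ge c\sum_{n\le N}|v_n|^2$, and we use this to absorb the terms containing $\chi_{jk}$. Set $\tilde g_0=-v_0$ and

$$X=\sum_{n=0}^N\big(|v_n|^2+|\langle\tilde g_n,e_n\rangle|\big).$$

For two sequences $f,f'$ and $d\in\mathbb Z$, write $[f,f']_d=\sum_i|\langle f_i,f'_{i+d}\rangle|$, where both $i$ and $i+d$ lie in $\{0,\dots,N\}$.

By (4) and (5), $\sum_{n\le N}|\tilde g_n|^2+\sum_{n<N}|\Delta e_n|^2\le CX$. Writing $e_{i+d}=e_i+(e_{i+d}-e_i)$ and using the Cauchy–Schwarz inequality, we get

$$[\tilde g,e]_d\le C(1+|d|)X.$$

Next, (4) gives $v_i=-\sum_{l=0}^is_{il}\tilde g_l$ and $u_i=\sum_{l=1}^is_{il}\ell_le_l$. Since $w=v+u$,

$$[v,w]_d\le X+\sum_{l,l'\ge0}\sigma^{l+l'}[\tilde g,e]_{d+l-l'}\le C(1+|d|)X.$$

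For $1\le k<j\le N$, the vector

$$\ell_j\ell_k(a_j-a_k)=\ell_k\tilde g_j-\ell_j\tilde g_k-\ell_j\ell_k(e_j-e_k)$$

is a linear combination of $v_{k-1},\dots,v_j$ with coefficients $O(\varepsilon)$. Likewise, $\xi_j-\xi_k$ is a linear combination of $w_k,\dots,w_j$ with coefficients bounded by $2$. Thus, for each $d\ge1$,

$$\sum_{k=1}^{N-d}\ell_{k+d}\ell_km_{k+d,k}\le C\varepsilon\sum_{l=-1}^d\sum_{l'=0}^d[v,w]_{l'-l}\le C\varepsilon d^3X.$$

Multiply by $\sigma^d$ and sum over $d$. Recalling that $\chi_{j0}=0$ and using (17), we find

$$\sum_{k<j\le N}|\chi_{jk}|\nu_j\pi_{jk}m_{jk}\le C\varepsilon X\le C\varepsilon\Big(E_N+\sum_{n<N}D_n+G_N+W_0Z_N\Big).$$

For small $\varepsilon$, this and (18) give (19).

Since (19) holds for every $N$ and $E_N\ge c(|e_N|+|v_N|)^2$, we have $Z_N^2\le CW_0Z_N$. So $Z_N\le CW_0$, and (15) follows from (19), (8) and (17). □

We now fix such an $\varepsilon$ and allow the constants to depend on it.

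**Lemma 2.6.** *We have $W_n\le CW_0$ for all $n$. If $q\in A^{-1}(0)$ and $d_0=|x_0-q|+|w_0|$, then also*

$$\sum_{n\ge1}\big(\delta_{n-1}\ell_n^2+(\Delta\ell_n)^2\big)W_n^2\le Cd_0^2,\qquad\sum_{n\ge1}\ell_n^4W_n^4\le Cd_0^4.\tag{20}$$

*Proof.* Let $P_n=\sum_k\pi_{nk}\xi_k$, $Q_n=\sum_k\pi_{nk}a_k$ and

$$\Gamma_n=\sum_{k<j\le n}\pi_{nj}\pi_{nk}m_{jk}=\sum_{k<j\le n}\Pi_{nj}^2\,\nu_j\pi_{jk}m_{jk}.$$

Apply (16) with $\rho_k=\pi_{nk}$, $\xi=J_1^Bx_n$ and $a=x_n-\xi\in B(\xi)$. Monotonicity gives $\langle a-Q_n,x_n-P_n-a\rangle\ge-\Gamma_n$, whence

$$|a|^2\le C(|x_n-P_n|^2+|Q_n|^2+\Gamma_n).$$

By Lemma 2.4(i),

$$x_n-P_n=e_n-\eta_nu_n,\qquad Q_n=o_n-e_n+\eta_n(o_n'-v_n).$$

Setting $H_n=\Gamma_n+\Pi_{n0}W_0^2$ and using (14), we arrive at

$$W_n^2\le C\big(|e_n|^2+|u_n|^2+|v_n|^2+H_n\big).\tag{21}$$

By (13) and (15),

$$\sup_nH_n+\sum_{n\ge1}(\ell_n+\ell_{n+1})H_n\le CW_0^2.\tag{22}$$

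Since $|u_n|\le C\sup_k|e_k|$, the first assertion follows from (15), (21) and (22).

We turn to (20). As $W_0\le d_0$, the contribution of $H_n$ to both sums is controlled by (22). It remains to treat $e_n$, $u_n$ and $v_n$. Lemma 2.3, estimate (15) and Lemma 2.1(iii) applied to $(e,v)$ give

$$\|u\|+\|v\|\le Cd_0,\qquad\sum(|u_n|^4+|v_n|^4)\le Cd_0^4.$$

The input of $(p,u)$ is $-\ell_ne_n$. Hence $\ell_n|e_n|\le|u_{n-1}|+|u_n|$, which proves the second inequality in (20). Moreover, Lemma 2.1(ii) gives

$$\sum_{n\ge1}\big(\delta_{n-1}\ell_n^2|e_n|^2+|\ell_{n+1}e_{n+1}-\ell_ne_n|^2\big)\le Cd_0^2.\tag{23}$$

By Lemma 2.1(i), $\sum\delta_{n-1}(|u_n|^2+|v_n|^2)\le Cd_0^2$. This settles the terms with weight $\delta_{n-1}\ell_n^2$.

For the weight $(\Delta\ell_n)^2$ we use the identity

$$\begin{aligned}|\ell_{n+1}e_{n+1}-\ell_ne_n|^2={}&\ell_n\ell_{n+1}|\Delta e_n|^2+\tfrac12(\Delta\ell_n)^2(|e_n|^2+|e_{n+1}|^2)\\&+\tfrac12(\ell_n+\ell_{n+1})\Delta\ell_n\,\langle\Delta e_n,e_n+e_{n+1}\rangle.\end{aligned}\tag{24}$$

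From (4) and (5) we have $\Delta e_n=\gamma v_n+\Delta v_n$ and

$$(1-s_{n-1})v_n=-\tilde g_n-s_{n-1}\Delta v_{n-1},\qquad(1-s_n)v_n=-\tilde g_{n+1}-\Delta v_n.$$

Therefore

$$|\langle\Delta e_n,e_n+e_{n+1}\rangle|\le C\Big(|\langle\tilde g_n,e_n\rangle|+|\langle\tilde g_{n+1},e_{n+1}\rangle|+(|\Delta v_{n-1}|+|\Delta v_n|)(|e_n|+|e_{n+1}|)\Big).$$

Insert this in (24) and apply Young's inequality to the last product. With (15) and (23), we obtain

$$\sum_{n\ge1}(\Delta\ell_n)^2(|e_n|^2+|e_{n+1}|^2)\le Cd_0^2.$$

Finally, $\gamma v_n=\Delta e_n-\Delta v_n$ and $(1-s_n)u_n=\ell_{n+1}e_{n+1}-\Delta u_n$. So the same bound holds for $\sum(\Delta\ell_n)^2(|u_n|^2+|v_n|^2)$, and (20) follows from (21). □

We return to the original indexing and state the main theorem. Recall that $w_n=-(\alpha x_n+\gamma y_n)/\kappa$, and put

$$R_n=|x_n-J_1^Ax_n|+|w_n|.$$

**Theorem 2.7.** *Let $\gamma\in(0,2)$, $\kappa\ne0$, and let $(\theta_n)$ be admissible. There are constants $C>0$ and $\omega_0\in(0,1]$, depending only on $\gamma$ and $(\kappa\theta_n)$, and only on $\gamma$ under (H2), such that the following hold for every sequence $(\lambda_n)$ in $(0,1]$ and every $N\geq0$.*

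(i) *For every maximal monotone $A$ with $A^{-1}(0)\ne\emptyset$ and every orbit of (1),*

$$R_N\le C\,\frac{\operatorname{dist}(x_0,A^{-1}(0))+|w_0|}{\sqrt{\Lambda_N}}.$$

(ii) *Let $\mathcal H=\mathbb C\simeq\mathbb R^2$, $Ax=\mathrm i\omega x$, $x_0=1$ and $w_0=0$. If $0<\omega\le\omega_0\Lambda_N^{-1/2}$, then $|x_N|\ge1/2$. In particular, for $\omega=\omega_0\Lambda_N^{-1/2}$,*

$$|x_N-J_1^Ax_N|\ge\frac{\omega_0}{3\sqrt{\Lambda_N}}.$$

*Proof.* (i) We first compare $R_n$ and $W_n$. Let $f=x-J_1^Ax$ and $f'=x-J^B_1x$. Monotonicity gives $\langle f-\varepsilon f',f'-f\rangle\ge0$, hence $(|f|-|f'|)(|f|-\varepsilon|f'|)\le0$. Thus $\varepsilon W_n\le R_n\le W_n$.

Lemma 2.6, applied from an arbitrary index $n_1\ge n_0$, now gives

$$R_n\le CR_{n_1}\qquad\text{whenever }n\ge n_1\ge n_0\text{ and }\lambda_k\le1\text{ for }n_1\le k<n.\tag{25}$$

No condition on the later steps is needed, since they do not affect $R_n$.

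Let $q\in A^{-1}(0)$ and $d_0=|x_0-q|+|w_0|$. By Lemma 2.3, $R_N\le Cd_0$ for all $N$. For $N>n_0$, combine (25) with (20), the latter applied from the index $n_0$. This yields

$$(S_N-S_{n_0})R_N^2\le Cd_0^2,\qquad(T_N-T_{n_0})R_N^4\le Cd_0^4.$$

Since $S_{n_0},T_{n_0}\le2n_0$, we conclude that $\Lambda_NR_N^2\le Cd_0^2$ for all $N$. It remains to minimize over $q$.

(ii) Replacing $\lambda_n$ by $2^{N-n}\lambda_N$ for $n>N$ changes neither $x_N$ nor $\Lambda_N$. We may thus assume that $S_\infty\le S_N+C$ and $T_\infty\le T_N+C$. The constants below do not depend on $\omega_0\le1$.

By Lemma 2.3, $|x_n|\le C$. The input is $g_{n+1}=\mathrm i\omega\lambda_nx_{n+1}$, so

$$|w_n|\le C\omega\sum_{k<n}\sigma^{n-k}\lambda_k\le C\omega,\qquad\sum|w_n|^4\le C\omega^4T_\infty.$$

By (5),

$$|\Delta g_{n+1}|\le C\omega|\Delta\lambda_n|+\omega\lambda_n(|w_{n+1}|+|w_{n+2}|).$$

The Cauchy–Schwarz inequality then gives

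$$\|g_+\|^2\le C(\omega^2S_\infty+\omega^4T_\infty)\le C\omega_0^2.$$

By Lemma 2.1(ii), $\|w\|\le C\omega_0$. As $\langle g_n,x_n\rangle=0$, relations (7) and (8) for the trajectory $(x,w)$ show that $E_n\ge E_{n_0}-C\omega_0^2$ for $n\geq n_0$.

Moreover, $|x_n-1|\le C\omega$ for $n\le n_0$, and $\big|E_n-|x_n|^2\big|\le C\omega$ for $n\geq n_0$. Hence $|x_N|^2\ge1-C\omega_0$, which is at least $1/4$ for small $\omega_0$. The last assertion follows from $|x-J_1^Ax|=\omega|x|/\sqrt{1+\omega^2}$. □

Steps bounded by any $\bar\lambda$ are covered by replacing $(A,\lambda_n)$ with $(\bar\lambda A,\lambda_n/\bar\lambda)$. This does not affect (3). By the comparison at the start of the proof, it changes the residual by at most a constant factor.

To pass to weak convergence we use Opial's lemma [13].

**Lemma 2.8.** *Let $S\subset\mathcal H$ be nonempty. Suppose that $\lim|x_n-q|$ exists for each $q\in S$ and that all weak sequential cluster points of $(x_n)$ lie in $S$. Then $(x_n)$ converges weakly to a point of $S$.*

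**Theorem 2.9.** *Let $\gamma\in(0,2)$, $\kappa\neq0$, let $(\theta_n)$ be admissible, and let $(\lambda_n)$ be any sequence in $(0,\infty)$. If $A^{-1}(0)\ne\emptyset$, every orbit of (1) has the following properties.*

(i) *$|x_{n+1}-x_n|\to0$, $|y_{n+1}-y_n|\to0$ and $\lambda_{n-1}\operatorname{dist}(0,A(x_n))\to0$.*

(ii) *If (3) holds, then $|x_n-J_1^Ax_n|\to0$ and $(x_n)$ converges weakly to a zero of $A$.*

*Conversely, if (3) fails, there is a linear monotone operator on $\mathbb R^2$ with a unique zero for which some orbit of (1) stays away from that zero.*

*Proof.* By Lemma 2.3, $w_n\to0$, so $g_n\to0$ and $\Delta x_n\to0$. Since $\Delta y_n=\kappa w_n-\alpha\mu\Delta x_n$ and $g_n\in\lambda_{n-1}A(x_n)$, this proves (i).

Assume (3). If $(\lambda_n)$ is bounded, then $R_n\to0$ by Theorem 2.7(i), after rescaling. Otherwise, the set $\mathcal N=\{n\geq1:\lambda_{n-1}>1\}$ is infinite. Since $x_n=J^A_1(x_n+g_n/\lambda_{n-1})$, we have $R_n\le|g_n|+|w_n|$ for $n\in\mathcal N$. So $R_n\to0$ along $\mathcal N$. For large $n$, apply (25) with $n_1$ the largest element of $\mathcal N$ not exceeding $n$. This shows again that $R_n\to0$.

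Now $x_n-J_1^Ax_n\in A(J^A_1x_n)$, and the graph of $A$ is sequentially closed in the weak–strong topology [4]. Hence every weak cluster point of $(x_n)$ is a zero of $A$. Lemmas 2.3 and 2.8 give (ii).

If (3) fails, the steps are bounded, and after rescaling they lie in $(0,1]$. Then $\Lambda_\infty<\infty$, and Theorem 2.7(ii) with $\omega=\omega_0\Lambda_\infty^{-1/2}$ gives $|x_N|\ge1/2$ for all $N$. □

Some special cases illustrate these results.

- If $(\theta_n)$ is admissible and $\sup\theta_n<\theta^*$, then (3) is the Brézis–Lions condition. For steps in $(0,1]$, $\Lambda_N$ is comparable to $1+\sum_{n<N}\lambda_n^2$.
- For the inertial proximal method, (H2) holds and $\theta^*=1/3$, so every sequence in $[0,1/3]$ is admissible. At $\theta_n=1/3$, constant steps give the exact order $N^{-1/4}$. Steps alternating between $1$ and $1/2$ give the exact order $N^{-1/2}$.
- If $\kappa>0$, $\lambda_n=(n+1)^{-a}$ and $\delta_n=(n+1)^{-b}$ with $a,b>0$, then (3) holds if and only if $2a+b\le1$ or $a\le1/4$.

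We next show that $\theta^*$ and the bound in (H3) cannot be increased. The case $\kappa>0$ uses the classical boundary locus argument for multistep methods.

**Proposition 2.10.** (i) *Suppose that $\kappa>0$ and $\theta>\theta^*$, or that $\kappa<0$ and $\theta\ge\theta^*$. For $\theta_n=\theta$ and $\lambda_n=1$, there is a linear monotone operator on $\mathbb R^2$ for which (1) generates a divergent sequence $(x_n)$.*

(ii) *Suppose that $\kappa<0$ and $\theta>1/|\kappa|$. There are periodic sequences $\theta_n\in(0,\theta)$ and $\lambda_n>0$ for which (1), with $A=I$ on $\mathbb R$, generates an unbounded sequence $(x_n)$.*

*Proof.* (i) Let $s=r+\kappa\theta$. If $\kappa<0$, take $A=0$ and $w_0\ne0$. Then $\Delta x_n=\kappa\theta s^nw_0$ with $s\le-1$, so $(x_n)$ diverges.

If $\kappa>0$, let $\zeta=e^{\mathrm i\psi}$ and $a=-(1-\zeta)(1-s\zeta)/(1-r\zeta)$. Then

$$\operatorname{Re}a=\frac{(1-\cos\psi)\big(s(1-r+2\cos\psi)-1-r\big)}{|1-r\zeta|^2}.$$

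This is positive for small $\psi>0$, because $s(3-r)>1+r$. So $Ax=ax$ is monotone on $\mathbb C$. The divergent sequence $x_n=\zeta^{-n}$, together with $w_n=\frac{1-\zeta}{1-r\zeta}x_n$, satisfies (4) with $g_n=ax_n$.

(ii) In the variables $(x_n,x_n-w_n)$, one step of (1) is given by the matrix

$$U(\rho,\beta)=\begin{pmatrix}\rho(1+\beta)&-\rho\beta\\ \gamma&r\end{pmatrix},\qquad\rho=\frac1{1+\lambda_n},\quad\beta=\beta_n.$$

Fix $b\in(1,|\kappa|\theta)$. As $k\to\infty$, $U(1,0)^k$ tends to the matrix $U_\infty$ whose two rows are $(1,0)$. The product $U_\infty U(1,-b)U(0,0)$ maps $(1,1)^\top$ to $b(1,1)^\top$. Hence $U(1,0)^kU(1,-b)U(0,0)$ has spectral radius greater than $1$ for some $k$.

By continuity, this remains true when the parameters are moved slightly into the ranges $\rho\in(0,1)$ and $\beta\in(\kappa\theta,0)$. The resulting periodic scheme has an unbounded orbit. By (5), $(w_n)$ is bounded whenever $(x_n)$ is, so $(x_n)$ is unbounded. □

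Thus, for $\kappa<0$ and $\gamma<1$, monotonicity of $(\theta_n)$ does affect the threshold. It is $(2-\gamma)/|\kappa|$ for nondecreasing sequences and $1/|\kappa|$ for arbitrary ones.

We finish with convex minimization, where a weaker condition on the steps suffices, as it does without inertia [5].

**Proposition 2.11.** *Let $\gamma\in(0,2)$, $\kappa\neq0$, and let $(\theta_n)$ be admissible. Let $A=\partial\phi$, where $\phi$ is proper, convex and lower semicontinuous and has a minimizer. If $\sum\lambda_n=\infty$, then every sequence $(x_n)$ generated by (1) converges weakly to a minimizer of $\phi$.*

*Proof.* Unbounded steps satisfy (3), so by Theorem 2.9 and rescaling we may assume that $\lambda_n\le1$. For a minimizer $q$, Lemma 2.3 gives

$$\sum_{n\geq1}\lambda_{n-1}(\phi(x_n)-\min\phi)\le\sum_{n\geq1}\langle g_n,x_n-q\rangle<\infty.$$

The subgradient inequality at $J_1^Ax$ shows that $|x-J_1^Ax|^2\le\phi(x)-\min\phi$. Since also $w_n\to0$, we get $\liminf R_n=0$. By (25), $R_n\to0$, and we conclude as in Theorem 2.9. □

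**Conclusion.** For $\kappa\neq0$ and admissible inertia, the quantity $\Lambda_N$ decides whether (DPM) converges on all solvable monotone inclusions. For bounded steps it also gives the worst-case residual of the last iterate up to a constant factor. In both statements, rotations of the plane are extremal.

Some questions remain open here. We have not sought the best constants, and we prove no rate for unbounded steps. Nonconvergent sequences $(\theta_n)$ are covered only through (H4) when $\kappa>0$ and $\gamma\ge4/3$, or when $\kappa<0$ and $\gamma>1$, and we do not claim that (H4) is optimal there. The boundary case $\kappa<0$, $\theta_n\to\theta^*$ lies outside Theorems 2.7 and 2.9.
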